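# Exact Online Learning with Kernels via Doubly Logarithmic Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online kernel methods appear to face a choice between a bounded dictionary and exact convergence. We determine how many samples a kernel learner must hold at one time to find the minimizer of the regularized expected risk, with no assumption on the dimension or on the spectrum of the kernel. The learner may write out terms of its estimate but cannot read them back. To reach mean squared error of order $1/T$ in the Hilbert norm from $T$ samples, the necessary and sufficient number of held samples is $O(1)$ for the square loss, $(1+o(1))\log_3\log T$ for the logistic loss, and $\Theta(T)$ for the hinge loss. For smooth losses our method uses a constant number of kernel evaluations per sample, and its error constant can be made arbitrarily close to that of batch risk minimization. For the logistic loss, no learner with a bounded dictionary converges to the optimum on all distributions, even with unlimited data and computation.

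## 1 Introduction

Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with kernel $\kappa$. Given a stream of independent copies of a random pair $(x,y)$, a convex loss $\ell$ and a fixed regularizer $\lambda>0$, we seek

$$f^*=\arg\min_{f\in\mathcal H}R(f),\qquad R(f)=\mathbb E\,\ell(f(x),y)+\frac\lambda2\|f\|^2. \tag{1}$$

Functional stochastic gradient descent solves (1), but it compares each new sample with every earlier one (Kivinen et al., 2004). The POLK algorithm of Koppel, Warnell, Stump and Ribeiro (2016) compresses the iterates, and has two kinds of guarantee. With constant step-size, its dictionary is finite and it approaches a neighborhood of $f^*$. With diminishing step-size, it converges to $f^*$ and its dictionary has no bound.

Those authors distinguish the cost of *describing* $f^*$ from the cost of *finding* it, and regard the second as the more serious obstacle. The first is unavoidable in general: squared error $1/T$ can require order $T$ kernel terms (Remark 1). However, terms can be written out as they are produced, or added to running predictions at given test points. This paper asks how many samples must be kept at hand to produce them.

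For kernel logistic regression the answer is $(1+o(1))\log_3\log T$. Exact convergence with a finite dictionary is therefore impossible, but the required growth is extremely slow.

### 1.1 Context

A learner that holds few samples faces two difficulties.

1. An estimate computed from few samples is biased, and averaging such estimates does not remove the bias.
2. Correcting the bias requires a nonlinear function of $f^*(x)$. Estimating that quantity requires holding $x$ while solving another instance of (1).

Compression methods control the bias by enlarging the dictionary. Their bounds rest on covering numbers and are exponential in the input dimension (Engel et al., 2004; Koppel et al., 2016, 2019). Nyström methods use the effective dimension instead (Rudi et al., 2015; Jézéquel et al., 2019), which is polynomial in the inverse accuracy for general kernels. Budgeted learners predict from their stored samples alone, and their error can decay as slowly as a power of the budget (Dekel et al., 2008; Li and Liao, 2024).

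Two other lines of work are closer to ours. Averaging empirical minimizers attains the full-sample rate with blocks of size $T^{1/2}$, or $T^{1/3}$ after a bias correction (Zhang et al., 2013). Multilevel Monte Carlo gives unbiased or nearly unbiased minimizers (Blanchet et al., 2019; Asi et al., 2021), but its batch sizes are heavy-tailed, and the largest batch in a run is polynomial in $T$. We know of no earlier dimension-free guarantee for kernel logistic regression at rate $1/T$ with a subpolynomial dictionary.

Cesa-Bianchi et al. (2015) bound the total number of kernel evaluations from below, and our result for the hinge loss adapts their construction. Such counting cannot establish our lower bound for smooth losses, which allows unlimited evaluations.

### 1.2 Contributions

In Section 3 we express the bias of a small-block minimizer exactly, through the value of $f^*$ at *one* point of the block. This yields a branching recursion for a random function with fixed model order and mean exactly $f^*$ (Theorem 1). Averaging independent copies gives almost sure convergence at essentially the batch rate. The recursion trees can be limited to $O(\log T)$ vertices, and a tree with $r$ vertices can be evaluated while holding about $\log_3 r$ samples (Theorem 2).

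In Section 4 we show that this is optimal, including the leading constant. We construct two distributions that no learner holding $M$ samples can distinguish, although their optima differ by $\exp(-O(M3^M))$ (Theorem 3). For the hinge loss, a constant fraction of the stream must be held (Theorem 4). Both lower bounds use the Gaussian kernel.

Several tools are borrowed. The upper bound uses replace-one stability (Bousquet and Elisseeff, 2002), Poisson product estimators (Beskos et al., 2006), branching representations of nonlinear equations (McKean, 1975), and logarithmic search of trees (Parsons, 1976; Ellis et al., 1994). The smooth lower bound combines Parsons' three-branch argument with the parity gadgets of Cai, Fürer and Immerman (1992). The new steps are the one-point bias identity, the recursion built on it, and the proof that a kernel risk minimizer propagates parity through a tree.

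## 2 Statistical Optimization with a Working Dictionary

### 2.1 Supervised Kernel Learning

Write $\phi(x)=\kappa(x,\cdot)$ and $z=(x,y)$. Primes on $\ell$ denote derivatives in its first argument. We normalize $\kappa(x,x)\le1$, $|\ell'(0,y)|\le1$ and $\lambda\le1$. Define

$$\xi(z)=\lambda f^*+\ell'(f^*(x),y)\phi(x),\qquad J=\lambda I+\mathbb E\big[\ell''(f^*(x),y)\,\phi(x)\otimes\phi(x)\big],$$

and $\sigma^2=\mathbb E\|J^{-1}\xi(z)\|^2$. Optimality of $f^*$ gives $\mathbb E\xi=0$.

Our benchmark is the batch minimizer on $T$ samples. By strong convexity, its mean squared error is at most $\mathbb E\|\xi\|^2/(\lambda^2T)$. This is at most $1/(\lambda^2T)$ for the logistic loss, the square loss with $|y|\le1$, and the hinge loss, where $\ell'$ is a subgradient chosen so that $\mathbb E\xi=0$. For smooth losses the error is $(\sigma^2+o(1))/T$ (Lemma 1).

The algorithm uses a representation

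$$\ell''(u,y)=\mathbb E_{\omega\sim\mu}\big[h(\omega,y)e^{\mathrm i\omega u}\big]\quad\text{for }|u|\le1/\lambda,\qquad |h|\le A, \tag{2}$$

where $A\ge1$ and the probability law $\mu$ has exponential tails. Appendix A states the assumptions formally.

**Example 1 (Kernel Logistic Regression).** For $\ell(u,y)=\log(1+e^{-yu})$ with $y=\pm1$, (2) holds with $h=1/4$ and $\mu$ of density $2\omega/\sinh(\pi\omega)$.

**Example 2 (Kernel Ridge Regression).** For $\ell(u,y)=(u-y)^2/2$, (2) holds with $h=1$ and $\mu$ the point mass at zero.

### 2.2 Online Kernel Learning with Registers

An **$M$-register learner** has $M$ registers, each able to hold one sample. Their contents form its *working dictionary*. It may adaptively perform three operations:

- load the next sample into an empty register and read its label;
- evaluate $\kappa$ on two held points;
- empty a register, after which that sample cannot be reloaded.

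It has no other access to the points. Randomization, scalar computation and scalar memory are unrestricted. On stopping, it assigns a coefficient $\alpha_j$ to each sample it has read, which defines $\hat f=\sum_j\alpha_j\phi(x_j)$.

This model includes functional gradient descent, POLK, removal- and projection-based budget methods, and block averaging. It excludes methods that use the coordinates of $x$, such as random Fourier features.

For the Gaussian kernel $\kappa(x,x')=e^{-\|x-x'\|^2/2}$, let $M^*(T)$ be the least $M$ for which some $M$-register learner has the following property. In every dimension and for every distribution, it reads at most $T$ samples in expectation and satisfies

$$\mathbb E\|\hat f-f^*\|^2\le\frac{2}{\lambda^2T}. \tag{3}$$

## 3 Algorithm Development

### 3.1 The Bias of a Block

A *block* consists of $m+1$ independent samples $z_1,\dots,z_m,z_1'$. We call $z_1$ its *anchor*. Let $F$ minimize

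$$\hat R(f)=\frac1m\sum_{j=1}^m\ell(f(x_j),y_j)+\frac\lambda2\|f\|^2,$$

and let $B$ be the inverse Hessian of $\hat R$ at $F$. Define $F'$ and $B'$ in the same way, with $z_1'$ replacing $z_1$. Set

$$U=B\phi(x_1),\qquad V=(B-B')\phi(x_1).$$

The functions $F,U,V$ are kernel expansions on the block. Their coefficients are obtained from its Gram matrix and labels by solving two convex problems and two linear systems, each of dimension at most $m+1$.

Put $a=F(x_1)$, $u=f^*(x_1)$, and

$$\rho=\ell'(u,y_1)-\ell'(a,y_1)-\ell''(a,y_1)(u-a). \tag{4}$$

Lemma 2 establishes the exact identity

$$f^*=\mathbb E\big[F+\ell'(u,y_1)V-\rho\,U\big]. \tag{5}$$

The correction to $F$ depends on $f^*$ only through the scalar $u$. It has size $O(1/m)$, whereas $F$ fluctuates on the scale $m^{-1/2}$. We can therefore apply it rarely, with a compensating weight, at little cost in variance.

### 3.2 Bias Removal via Branching

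We estimate the correction in (5) from recursive estimates of $u$. Given $\delta\in(0,1]$, set

$$\gamma=\frac{\lambda^2}{10A^2},\qquad q=\frac{\delta\gamma}{8},\qquad \nu(\omega)=1+\frac{|\omega|}{A\gamma}.$$

> **Algorithm 1: Unbiased Block Estimate**
>
> 1. With probability $1-q$, declare the call *plain*. Otherwise draw $\omega\sim\mu$ and $N\sim\mathrm{Poisson}(\nu(\omega))$, taking $N=0$ if $\omega=0$. Make $N+1$ independent recursive calls, which return $G_0,\dots,G_N$.
> 2. Draw a fresh block and compute $F,U,V,a$. If the call is plain, return $F$.
> 3. Set $D_j=G_j(x_1)-a$, $\zeta_j=\mathrm i\omega D_j/\nu(\omega)$, and
> $$Q=\prod_{j=1}^N(1+\zeta_j)-1-\sum_{j=1}^N\zeta_j.$$
> 4. Set $\hat\rho=\operatorname{Re}\big[h(\omega,y_1)e^{\mathrm i\omega a}Q/(\mathrm i\omega)\big]$, with $\hat\rho=0$ if $\omega=0$. Set
> $$\hat g=\ell'(a,y_1)+\ell''(a,y_1)D_0+\hat\rho.$$
> 5. Return $G=F+q^{-1}(\hat gV-\hat\rho U)$.

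### 3.3 Dictionary Control via Tree Sweeps

The tree of calls does not depend on the data, so it can be drawn first. A call $v$ with parent $p$ affects its parent only through five scalars:

$$y_v,\quad F_v(x_v),\quad F_v(x_p),\quad U_v(x_p),\quad V_v(x_p). \tag{6}$$

Here $(x_v,y_v)$ is the anchor of $v$. These scalars can be computed whenever the two anchors are held together, even before the children of $v$ have been processed.

A *sweep* of a tree loads each vertex once and later discards it, in such a way that the endpoints of every edge are held together at some time. Lemma 4 constructs a sweep of any $r$-vertex tree with $\lceil\log_3r\rceil+1$ registers.

> **Algorithm 2: Branching Online Learning with Kernels**
>
> For rounds $t=1,2,\dots$:
>
> 1. Draw the call tree of Algorithm 1. If it exceeds $r_t=\lceil(4/\gamma)\log(8t^2)\rceil$ vertices, stop drawing and replace it by one plain call.
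> 2. Sweep the tree, loading a fresh sample as each anchor. Once the root anchor is loaded, retain it.
> 3. When a non-root anchor and its parent are first held together, load the other $m$ samples of its block. Record (6) and discard those $m$ samples.
> 4. Complete the root block. Evaluate the recursion from the leaves upward using the recorded scalars.
> 5. Write out the root's function $\tilde G_t$ and empty all registers.
>
> The estimate after $n$ rounds is $f_n=n^{-1}\sum_{t\le n}\tilde G_t$.

## 4 Convergence Analysis

### 4.1 Iterate Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C_0$, bounded by a universal polynomial in $A/\lambda$, such that the following holds for all $\delta\in(0,1]$ and $m\ge C_0\delta^{-3}$. Algorithm 1 terminates almost surely and reads at most $(1+\delta)m$ samples in expectation. Its output has at most $m+1$ kernel terms and satisfies*

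$$\mathbb EG=f^*,\qquad \mathbb E\|G-f^*\|^2\le\frac{(\sigma+\delta)^2}{m}.$$

*Proof.* See Appendix B.

The block size depends on neither the kernel, the distribution, nor the length of the stream.

**Theorem 2.** *Under the conditions of Theorem 1, the first $n$ rounds of Algorithm 2 read at most $(1+\delta)mn$ samples in expectation, and*

$$\mathbb E\|f_n-f^*\|^2\le\frac{(\sigma+\delta)^2}{mn}.$$

*Moreover, $\|f_n-f^*\|\to0$ almost surely. The algorithm uses $O(m)$ kernel evaluations per sample and $O(m^2+r_n)$ working scalars. Its working dictionary never exceeds*

$$m+2+\lceil\log_3r_n\rceil=\log_3\log n+O(1).$$

*For the square loss, $m+3$ registers suffice for all $n$.*

*Proof.* See Appendix C.

For fixed $\lambda$, kernel logistic regression can thus be trained to essentially batch accuracy with $O(T)$ kernel evaluations, for every bounded kernel. Appendix C.1 shows that the doubly logarithmic order also holds for losses with only eight bounded derivatives.

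### 4.2 Necessary Dictionary Size

Call a convex $C^3$ loss *nondegenerate* if there are a label $y$, a number $k\in(0,1)$ and a point $u_0\ne0$ such that

$$\lambda u_0+k\,\ell'(u_0,y)=0,\qquad \ell'''(u_0,y)\ne0. \tag{7}$$

The logistic loss is nondegenerate. So is any convex loss that, for some label, is real analytic, is not a polynomial of degree at most two, and has $\ell'(0,y)\neq0$. Indeed, the root $u_0$ then ranges over an interval as $k$ varies, while the zeros of $\ell'''$ are isolated.

**Theorem 3.** *Let $\ell$ be nondegenerate and $\kappa$ Gaussian. There is $c=c(\ell,\lambda)$ such that, for every $M\ge1$, there are finitely supported distributions $P_+,P_-$ and a test point $x_0$, in dimension at most $c3^M$, with two properties.*

1. *Their optima satisfy $|f_+^*(x_0)-f_-^*(x_0)|\ge2\exp(-cM3^M)$.*
2. *The observations of every $M$-register learner have the same law under $P_+$ and $P_-$, even if it holds $x_0$ in a free extra register.*

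*Consequently, regardless of the number of samples, every such learner has $\mathbb E\|\hat f-f^*\|^2\ge\exp(-2cM3^M)$ under one of the two distributions.*

*Proof.* See Appendix D.

**Theorem 4.** *Let $\ell(u,y)=\max(0,1-yu)$, $\lambda\le1/4$, and $\kappa$ be Gaussian. Every $M$-register learner that reads at most $T$ samples in expectation has, on some distribution,*

$$\mathbb E\|\hat f-f^*\|^2\ge\frac{10^{-4}}{\sqrt{MT}}.$$

*Proof.* See Appendix E.

**Corollary 1.** *For fixed $\lambda\le1/4$ and $T\to\infty$, the optimal working dictionary sizes are those in Table 1.*

**Table 1:** Samples that must be held at once to attain (3).

| Loss | $M^*(T)$ |
|---|---|
| Square | $\Theta(1)$ |
| Logistic | $(1+o(1))\log_3\log T$ |
| Hinge | $\Theta(T)$ |

*Proof.* For the first two upper bounds, use $\sigma\le1/\lambda$ and Theorem 2 with $\delta=1/10$ and $n=\lfloor T/(1.1m)\rfloor$. For the logistic loss, Theorem 3 and (3) force $M3^M=\Omega(\log T)$. Hence

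$$\log_3\log T-\log_3\log\log T-O(1)\le M^*(T)\le\log_3\log T+O(1).$$

For the hinge loss, Theorem 4 forces $M=\Omega(T)$, and the batch minimizer uses $T$ registers. ∎

**Remark 1 (Size of the output).** The estimate $f_n$ has order $T$ terms, and this is unavoidable for general bounded kernels. Take the logistic loss and $2K$ equally likely points with orthonormal features and label $1$. Then $f^*$ has $2K$ equal coefficients of order $1/K$, so any expansion on $K$ of these points has squared error $\Omega(1/K)$. Algorithm 2 never rereads its output. If only predictions at prescribed test points are wanted, it needs one running sum per test point and no stored expansion.

## 5 Discussion

The tension between exact convergence and a finite dictionary is a property of problem (1), and its size depends on the loss. For the square loss, the optimality condition is linear and the recursion is a path. For a smooth nonquadratic loss, the recursion branches, and each additional register roughly triples the number of attainable digits. For the hinge loss, matching the batch rate requires a constant fraction of the batch memory.

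These results concern fixed $\lambda$. The block size is polynomial in $1/\lambda$ with an exponent we have not optimized, and we make no claim about practical performance. The fixed-size subproblems are treated as solved exactly. The lower bounds apply to learners that access points through the kernel, in dimensions that may grow with $M$ and $T$.

Losses of intermediate smoothness, such as the squared hinge, remain open. So does the triply logarithmic gap in Corollary 1.

## Appendix A. Technical Assumptions and Auxiliary Results

**Assumption 1.** The space $\mathcal H$ is separable, $\phi$ is measurable, $\kappa(x,x)\le1$, and $0<\lambda\le1$. The loss is $C^2$ in its first argument, $\ell(0,y)$ is bounded, $|\ell'(0,y)|\le1$, and $0\le\ell''\le A$ for some $A\ge1$.

**Assumption 2.** Representation (2) holds with $h$ measurable and $\mathbb Ee^{|\omega|/A}\le2$.

In Appendices A–C, $C$ denotes quantities bounded by a universal polynomial in $A/\lambda$. We write $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. The assumptions give $\mathbb E|\omega|\le A$. On $[-1/\lambda,1/\lambda]$, they also give $|\ell'|\le C$ and make $\ell''$ Lipschitz with constant $A^2$.

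**Lemma 1.** *We have $\|f^*\|,\|F\|,\|U\|\le1/\lambda$, $\|V\|\le C/m$ and $\sigma\le C$. Moreover,*

$$\|F-f^*\|_{L^4}\le\frac C{\sqrt m},\qquad \left|\,\|F-f^*\|_{L^2}-\frac{\sigma}{\sqrt m}\right|\le\frac Cm.$$

*Proof.* Strong convexity gives

$$\lambda\|F-f\|\le\|\nabla\hat R(f)\|\quad\text{for all }f. \tag{8}$$

Taking $f=0$ bounds $F$, and the same argument bounds $f^*$. Since $\|B\|,\|J^{-1}\|\le1/\lambda$ and $\|\xi\|\le C$, the bounds on $U$ and $\sigma$ follow.

Take $f=F'$ in (8). The two empirical risks differ in one term, so $\|F-F'\|\le C/m$. Their Hessians at $F$ and $F'$ then differ by at most $2A/m+A^2\|F-F'\|$. Hence $\|B-B'\|\le C/m$, which bounds $V$.

For independent centered Hilbert-space vectors $X_j$ of norm at most $b$, expanding the fourth power gives

$$\mathbb E\Big\|\frac1m\sum_{j=1}^mX_j\Big\|^4\le\frac{3b^4}{m^2}. \tag{9}$$

Let $\bar\xi=m^{-1}\sum_j\xi(z_j)=\nabla\hat R(f^*)$. Then (8) and (9) give the $L^4$ bound.

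Define $\rho_j$ as in (4), using $z_j$ in place of $z_1$. Thus $|\rho_j|\le C\|F-f^*\|^2$. Expanding $\nabla\hat R(f^*)-\nabla\hat R(F)$ and applying $B$ gives

$$f^*-F=B\bar\xi-\frac1m\sum_{j=1}^m\rho_jB\phi(x_j). \tag{10}$$

Apply (9) in Hilbert–Schmidt norm to the empirical Hessian at $f^*$, and use the Lipschitz bound on $\ell''$. This yields $\|B^{-1}-J\|_{L^4}\le C/\sqrt m$, and therefore $\|B-J^{-1}\|_{L^4}\le C/\sqrt m$. By (10) and Cauchy–Schwarz,

$$\|f^*-F-J^{-1}\bar\xi\|_{L^2}\le C/m.$$

Finally, $\|J^{-1}\bar\xi\|_{L^2}=\sigma/\sqrt m$. ∎

**Lemma 2.** *Identity (5) holds.*

*Proof.* Both $F$ and $B$ are symmetric in $z_1,\dots,z_m$. Taking expectations in (10) therefore gives

$$f^*-\mathbb EF=\mathbb E[B\xi(z_1)]-\mathbb E[\rho U].$$

Since $B'$ is independent of $z_1$, we have $\mathbb E[B'\xi(z_1)]=0$. Since $B$ and $B'$ have the same law, $\mathbb E[(B-B')\lambda f^*]=0$. Thus

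$$\mathbb E[B\xi(z_1)]=\mathbb E[(B-B')\xi(z_1)]=\mathbb E[\ell'(u,y_1)V].\qquad∎$$

**Lemma 3.** *Fix a block and put $d=u-a$. Suppose the $D_j$ are i.i.d., independent of $(\omega,N)$, with mean $d$ and second moment $s^2\le5/\lambda^2$. Then*

$$\mathbb E\hat\rho=\rho,\qquad\mathbb E\hat g=\ell'(u,y_1),\qquad\mathbb E\hat\rho^2\le Cs^4,\qquad\mathbb E\hat g^2\le C.$$

*Proof.* Condition on $\omega\ne0$. Write $\Pi=\prod_{j=1}^N(1+\zeta_j)$, $S=\sum_{j=1}^N\zeta_j$ and $\tau=\omega^2s^2/\nu$. The choice of $\nu$ gives

$$\tau\le\omega^2s^2,\qquad \tau\le|\omega|/(2A).$$

Each $\zeta_j$ is purely imaginary, so $|1+\zeta_j|^2=1+|\zeta_j|^2$. Summing over the Poisson law gives

$$\mathbb E\Pi=e^{\mathrm i\omega d},\quad\mathbb E|\Pi|^2=e^\tau,\quad\mathbb ES=\mathrm i\omega d,\quad\operatorname{Var}S=\tau,\quad\mathbb E[\Pi\bar S]=e^{\mathrm i\omega d}(\tau-\mathrm i\omega d).$$

It follows that $\mathbb EQ=e^{\mathrm i\omega d}-1-\mathrm i\omega d$ and

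$$\operatorname{Var}Q=(e^\tau-1-\tau)+2\tau(1-\cos\omega d)\le\tfrac12\tau^2e^\tau+\tau\omega^2d^2.$$

Since $|\mathbb EQ|\le\omega^2d^2/2$ and $d^2\le s^2$, we obtain

$$\mathbb E|Q|^2\le2\omega^4s^4e^\tau. \tag{11}$$

Averaging over $\omega$ gives $\mathbb E\hat\rho^2\le2A^2s^4\,\mathbb E[\omega^2e^{|\omega|/(2A)}]\le Cs^4$.

Both $a$ and $u$ lie in $[-1/\lambda,1/\lambda]$. Integrating (2) between them gives

$$\rho=\mathbb E_\omega\left[h(\omega,y_1)e^{\mathrm i\omega a}\,\frac{e^{\mathrm i\omega d}-1-\mathrm i\omega d}{\mathrm i\omega}\right]=\mathbb E\hat\rho,$$

where the fraction is zero at $\omega=0$. The claims for $\hat g$ follow from its definition and (4). ∎

**Lemma 4.** *A tree with at most $3^k$ vertices has a sweep using $k+1$ registers.*

*Proof.* The case $k=0$ is immediate. Let the tree have $r\le3^k$ vertices, and root it at a centroid, so that each branch has at most $r/2$ vertices.

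Call a vertex heavy if its subtree has more than $r/3$ vertices. At most two branches contain heavy vertices, and no branch contains two disjoint heavy subtrees. The heavy vertices therefore form a path. Every component left after deleting this path has at most $3^{k-1}$ vertices.

Move along the path. While holding a path vertex, sweep each component attached to it using $k$ more registers, by induction. Then load the next path vertex and discard the current one. ∎

**Lemma 5.** *The number $\Sigma$ of calls in Algorithm 1 satisfies $\mathbb E\Sigma\le1+\delta/5$ and $\mathbb P(\Sigma>r)\le2e^{-\gamma r/4}$.*

*Proof.* A call that is not plain has $L=N+1$ children. Since $\gamma\le1/10$, we have $\mathbb EL\le2+1/\gamma\le1.2/\gamma$. Thus $q\,\mathbb EL\le0.15\delta$, and

$$\mathbb E\Sigma=(1-q\,\mathbb EL)^{-1}\le1+\delta/5.$$

Also, $\mathbb E(1+\gamma)^L\le(1+\gamma)\mathbb Ee^{\gamma\nu}\le2(1+\gamma)e^\gamma\le3$.

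Let $\Sigma_k$ count the first $k$ generations and put $e_k=\mathbb E(1+\gamma/2)^{\Sigma_k}$, with $e_0=1$. If $e_k\le1+\gamma$, then

$$e_{k+1}=(1+\gamma/2)\big(1-q+q\,\mathbb Ee_k^L\big)\le(1+\gamma/2)(1+2q)\le1+\gamma.$$

Monotone convergence and Markov's inequality give the tail bound. ∎

## Appendix B. Proof of Theorem 1

Lemma 5 gives termination. Each call reads $m+1$ samples, and $(m+1)(1+\delta/5)\le(1+\delta)m$ for $m\ge2/\delta$. The output is supported on the root block.

For the analysis, define $G^{(k)}$ by letting every call at depth $k$ return the true function $f^*$. Thus $G^{(0)}=f^*$. Put $v=(\sigma+1)^2/m$, which is at most $\min(1,C/m)$ for large enough $C_0$. We prove by induction that

$$\mathbb EG^{(k)}=f^*,\qquad\mathbb E\|G^{(k)}-f^*\|^2\le v. \tag{12}$$

In $G^{(k+1)}$, the children of the root return independent copies of $G^{(k)}$, independent of the root block. Conditionally on that block, the $D_j$ have mean $d$ and second moment at most $d^2+v\le5/\lambda^2$. Lemmas 2 and 3 give $\mathbb EG^{(k+1)}=f^*$.

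Lemmas 1 and 3 also give

$$\mathbb E\|G^{(k+1)}-F\|^2\le\frac Cq\left(\frac1{m^2}+\mathbb E(d^2+v)^2\right)\le\frac{C}{\delta m^2}.$$

These constants do not depend on $k$. For $m\ge C_0\delta^{-3}$ with $C_0$ large enough, we obtain

$$\|G^{(k+1)}-F\|_{L^2}\le\frac{\delta}{3\sqrt m},\qquad\|F-f^*\|_{L^2}\le\frac{\sigma+\delta/3}{\sqrt m}. \tag{13}$$

The triangle inequality completes the induction.

The call tree is finite almost surely, so $G^{(k)}=G$ for all large $k$. By (12), the sequence is uniformly integrable, and hence $\mathbb EG=f^*$. By Fatou's lemma, (13) holds with $G$ in place of $G^{(k+1)}$. This gives the variance bound. ∎

## Appendix C. Proof of Theorem 2

The order in which samples are assigned to blocks depends only on the tree. Conditionally on the tree, the blocks are therefore independent and have the correct law. It follows that the rounds are independent and that $\tilde G_t$ is distributed as

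$$F+(G-F)\,\mathbf 1\{\Sigma\le r_t\}.$$

Lemma 5 gives $\mathbb P(\Sigma>r_t)\le1/(4t^2)$. Using (13), $\mathbb EG=f^*$ and Cauchy–Schwarz,

$$\|\tilde G_t-f^*\|_{L^2}\le\frac{\sigma+2\delta/3}{\sqrt m},\qquad\|\mathbb E\tilde G_t-f^*\|\le\frac{\delta}{6t\sqrt m}.$$

Independence and $\sum_{t\le n}t^{-1}\le2\sqrt n$ now give

$$\|f_n-f^*\|_{L^2}\le\frac{\sigma+2\delta/3}{\sqrt{mn}}+\frac{\delta}{3\sqrt{mn}}=\frac{\sigma+\delta}{\sqrt{mn}}.$$

The martingale $\sum_t(\tilde G_t-\mathbb E\tilde G_t)/t$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma and $\mathbb E\tilde G_t\to f^*$ give $f_n\to f^*$ almost surely.

Truncation cannot increase the number of samples. Each call reads $m+1$ samples and evaluates the kernel only on its block and its parent's anchor. The working scalars consist of $O(m^2)$ numbers for the current block and $O(1)$ numbers per tree vertex.

The sweep uses at most $\lceil\log_3r_n\rceil+1$ registers. The retained root anchor uses one more, and the current block uses $m$ more. For the square loss, $N=0$ always, so the tree is a path and two registers sweep it. ∎

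### C.1 Losses of Finite Smoothness

**Proposition 1.** *Replace the exponential moment in Assumption 2 by $\mathbb E\omega^4\le A$. With the modifications below, the sample, error, convergence and kernel-evaluation bounds of Theorems 1 and 2 remain valid, using $m+2+\lceil\log_2\log_2(8n^2)\rceil$ registers.*

This assumption holds if the first eight derivatives of $\ell$ are continuous and bounded, uniformly in $y$, on a neighborhood of $[-1/\lambda,1/\lambda]$. To see this, multiply $\ell''$ by a smooth cutoff. Its Fourier transform is then $O((1+|\omega|)^{-6})$, and we take $\mu$ proportional to this envelope.

*Proof.* Take $\nu=1+5\omega^2/\lambda^2$. Then $\tau\le1$, so (11) again proves Lemma 3. Also $\mathbb EL^2\le C$. Take $q=\delta/(8\,\mathbb EL^2)$. Then $q\,\mathbb EL\le\delta/8$ and $1/q\le C/\delta$, so the proof of Theorem 1 is unchanged.

Give each leaf rank zero. Give each other vertex the largest rank among its children, plus one if that rank occurs at least twice. This is the Strahler number. In a tree whose root has rank $k$, the vertices of rank $k$ form a path. Induction as in Lemma 4 gives a sweep with $k+2$ registers.

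Let $p_k$ be the probability that the root has rank at least $k$. A union bound gives

$$p_{k+1}\le q\,\mathbb E[L]\,p_{k+1}+\tfrac q2\,\mathbb E[L^2]\,p_k^2.$$

Hence $p_{k+1}\le p_k^2/2$ and $p_k\le2^{1-2^k}$. In round $t$, replace the tree by a plain call if its rank is at least $\lceil\log_2\log_2(8t^2)\rceil$. This has probability at most $1/(4t^2)$, so the preceding proof applies. ∎

## Appendix D. Proofs Leading to Theorem 3

It suffices to treat large $M$, since smaller values follow by increasing $c$. Fix $y,k,u_0$ as in (7). All samples have label $y$, which we omit. Constants in this appendix depend only on $\ell$ and $\lambda$.

**The tree.** Let $\mathcal T_0$ be a single vertex. The root of $\mathcal T_M$ has two children. One is the root of a copy of $\mathcal T_{M-1}$. The other has two children, each the root of another copy. Thus $\mathcal T_M$ is a full binary tree with $n=2\cdot3^M-1$ vertices, and it contains three disjoint copies of $\mathcal T_{M-1}$.

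Attach an extra edge, the *stem*, above the root $o$. Let $E(v)$ be the set of edges meeting $v$. It has three elements at internal vertices and one at leaves.

**The points.** Create a point $x=(v,s)$ for each vertex $v$ and each $s\in\{\pm1\}^{E(v)}$. Extend $s$ by zeros to the other edges. Add a test point $x_0$ whose vector $s$ is the indicator of the stem. For small $\theta>0$, prescribe

$$\kappa(x,x')=k+\theta\langle s,s'\rangle+c_x\mathbf 1\{x=x'\},\qquad c_x=1-k-\theta\|s\|^2. \tag{14}$$

These values are realized by the Gaussian kernel. The matrix $\Gamma_{xx'}=\log(\kappa(x,x')/k)$ has diagonal $\log(1/k)$. Each row has at most 31 nonzero off-diagonal entries, each of size $O(\theta)$. Fix $\theta$, depending only on $k$, so small that all $c_x$ are positive and $\Gamma$ is diagonally dominant. Then $\Gamma$ is a Gram matrix in dimension at most $8n+1$, and its vectors satisfy $\|x-x'\|^2/2=-\log\kappa(x,x')$.

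**The distributions.** Under $P_+$, choose $v$ uniformly, then choose $s$ uniformly subject to $\prod_{e\in E(v)}s_e=1$. The distribution $P_-$ is the same, except that the product is $-1$ at the root.

**Lemma 6.** *For some $c_1>0$ and all large $n$, we have $|f_+^*(x_0)-f_-^*(x_0)|\ge2(c_1/n)^n$.*

*Proof.* Work under $P_+$. Put $g_x=\ell'(f^*(x))$ and

$$b=-\frac k\lambda\,\mathbb Eg_x,\qquad w_e=-\frac\theta\lambda\,\mathbb E[g_xs_e].$$

The optimality condition $\lambda f^*=-\mathbb E[g_x\phi(x)]$ and (14) give, on the support,

$$f^*(x)+\varepsilon_vg_x=b+\langle s,w\rangle,\qquad\varepsilon_v=c_xP_+(x)/\lambda=O(1/n). \tag{15}$$

The number $\varepsilon_v$ depends only on $v$.

Since $\|f^*\|\le|\ell'(0)|/\lambda$, the $g_x$ are bounded. Hence $w_e=O(1/n)$ and $f^*(x)=b+O(1/n)$. It follows that $\lambda b+k\ell'(b)=O(1/n)$. The function $u\mapsto\lambda u+k\ell'(u)$ has derivative at least $\lambda$, so $b=u_0+O(1/n)$.

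Define $\psi_v$ by $\psi_v(u+\varepsilon_v\ell'(u))=\ell'(u)$. Then (15) says that $g_x=\psi_v(b+\langle s,w\rangle)$. Differentiation gives

$$\psi_v'=\frac{\ell''(u)}{1+\varepsilon_v\ell''(u)},\qquad\psi_v''=\frac{\ell'''(u)}{(1+\varepsilon_v\ell''(u))^3}.$$

Within $O(1/n)$ of $u_0$, uniformly in $v$, we therefore have

$$\psi_v=\ell'(u_0)+o(1),\qquad\psi_v'=O(1),\qquad\psi_v''=\ell'''(u_0)+o(1).$$

Let $v$ be internal, with edges $e,e',e''$ in any order. Conditionally on $v$, the signs $s_{e'},s_{e''}$ are independent and uniform, and $s_e=s_{e'}s_{e''}$. Setting $w_e$ to zero changes $\mathbb E[s_e\psi_v(b+\langle s,w\rangle)\mid v]$ by $w_e$ times an average of $\psi_v'$. What remains is a mixed second difference, equal to $w_{e'}w_{e''}$ times an average of $\psi_v''$. Thus

$$\mathbb E[g_xs_e\mid v]=O(1)\,w_e+(\ell'''(u_0)+o(1))\,w_{e'}w_{e''}. \tag{16}$$

At a leaf, this conditional expectation equals $\ell'(u_0)+o(1)$.

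Write $w_v$ for the value on the edge above $v$. We claim that

$$w_v=\begin{cases}\beta_v\,w_{v'}w_{v''},&v\text{ internal with children }v',v'',\\ \beta_v,&v\text{ a leaf},\end{cases}\qquad\text{with } \frac{c_1}{n}\le|\beta_v|\le1. \tag{17}$$

We argue from the root downward. If $e$ joins $v$ to its parent $p$, then

$$w_v=-\frac{\theta}{\lambda n}\Big(\mathbb E[g_xs_e\mid v]+\mathbb E[g_xs_e\mid p]\Big).$$

At the root, the second term is absent. Otherwise let $\bar v$ be the sibling of $v$. By induction, $w_p=\beta_pw_vw_{\bar v}$ with $|\beta_p|\le1$. By (16), the second term is

$$O(1)\,w_v+O(1)\,\beta_pw_{\bar v}^2w_v=O(1)\,w_v,$$

with a constant independent of the depth. Moving the multiples of $w_v$ to the left gives, for internal $v$,

$$(1+O(1/n))\,w_v=-\frac\theta{\lambda n}(\ell'''(u_0)+o(1))\,w_{v'}w_{v''}.$$

For a leaf, the right side is $-\theta(\ell'(u_0)+o(1))/(\lambda n)$. Both derivatives are nonzero by (7), which proves (17). Consequently $|w_o|=\prod_v|\beta_v|\ge(c_1/n)^n$.

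Negating the stem coordinate maps the support of $P_+$ onto that of $P_-$. It preserves probabilities and all kernel values between support points. By uniqueness of the minimizer, it preserves the $g_x$ and $b$, and negates $w_o$. Hence $f_\pm^*(x_0)=b\pm w_o$. ∎

**Lemma 7.** *Let $C_1,\dots,C_t$ be sets of at most $M$ vertices of $\mathcal T_M$. There are vertices $r_1,\dots,r_{t+1}$ such that, for every $j\le t$, the path from $r_j$ to $r_{j+1}$, including its endpoints, avoids $C_j$.*

*Proof.* The case $M=0$ is immediate. For $M\ge1$, call $j$ *full* if $C_j$ consists of $M$ vertices in one of the three copies of $\mathcal T_{M-1}$. Add artificial full times $0$ and $t+1$, at which no copy is occupied.

For consecutive full times $j<j'$, choose a copy occupied at neither time. At each time strictly between them, this copy contains at most $M-1$ occupied vertices. Induction supplies $r_{j+1},\dots,r_{j'}$ inside it.

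At an actual full time $j$, both $r_j$ and $r_{j+1}$ lie outside the occupied copy. Deleting that copy leaves the tree connected, so the path between them avoids $C_j$. ∎

### D.1 Proof of Theorem 3

Property 1 follows from Lemma 6, because $n\log n=O(M3^M)$.

For property 2, reveal to the learner the vertex of every loaded sample. Also reveal $\langle s,s'\rangle$ for every pair of simultaneously held points, including $x_0$. This information determines all kernel values available to it.

Fix the learner's random seed and a record of these observations over $t$ operations. The record determines the operations performed and the set $C_j$ of vertices held after operation $j$. Choose $r_1,\dots,r_{t+1}$ by Lemma 7. Let $\Pi_j$ be the edge set of the path from $o$ to $r_j$. It never contains the stem.

Suppose a sample at vertex $v$ is held at time $j$. The symmetric difference of $\Pi_j$ and $\Pi_{j+1}$ is the path from $r_j$ to $r_{j+1}$, which avoids $v$. Therefore $\Pi_j\cap E(v)$ stays constant for as long as the sample is held. Negate the sample's signs on that set, and do the same for every sample.

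For the fixed record, this defines an involution on sign sequences with two properties.

- **It preserves the observations.** Two samples held together have their common coordinates negated together, and the stem is never negated.
- **It exchanges the two distributions.** A sample held at time $j$ has $v\ne r_j$. The path $\Pi_j$ thus contains zero or two edges at $v$ if $v\ne o$, and exactly one if $v=o$. Parity changes precisely for samples at the root.

The sequences that produce the record under $P_+$ are therefore in probability-preserving bijection with those that produce it under $P_-$. Every finite record has the same probability under both, which proves property 2.

Finally, $\hat f(x_0)$ is a function of the record and the seed, so it has the same law in both cases. Its mean squared distance from one of the two targets is at least the square of half their gap. Since $\|\hat f-f^*\|\ge|\hat f(x_0)-f^*(x_0)|$, the theorem follows. ∎

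## Appendix E. Proof of Theorem 4

We adapt the split-block construction of Cesa-Bianchi et al. (2015). Let $d=\lceil\sqrt{12MT}\rceil$. Take $2d$ equidistant points with off-diagonal kernel value $1/2$, and group them into $d$ pairs. All labels are $1$.

Draw independent fair bits $b_1,\dots,b_d$. To generate a sample, choose a uniform pair $j$ and toss a fair coin. If $b_j=0$, return the first point of the pair. If $b_j=1$, let the coin choose the point.

**The optimum.** If the support has $N\in[d,2d]$ points, then

$$f^*=\frac2{N+1}\sum_{x\in\operatorname{supp}P}\phi(x).$$

Indeed, this function equals $1$ on the support. It satisfies $\lambda f^*=\mathbb E[\beta(x)\phi(x)]$ with

$$0\le\beta(x)=\frac{2\lambda}{(N+1)P(x)}\le4\lambda\le1,$$

which is the optimality condition for the hinge loss.

Let $S_j$ be the total coefficient that the learner assigns to samples from pair $j$. The Gram matrix of the $2d$ points dominates $I/2$, so

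$$\|\hat f-f^*\|^2\ge\frac14\sum_{j=1}^d\left(S_j-\frac{2(1+b_j)}{N+1}\right)^2. \tag{18}$$

**Few pairs are examined.** Call a pair *hit* if the learner compares two distinct samples from it. Ignoring repetitions, the number $K$ of comparisons satisfies $\mathbb EK\le MT$, since each sample can be compared with fewer than $M$ earlier ones.

Condition on the bits, the coins and the learner's seed. Let each comparison reveal whether its two samples have the same pair index. Disclose a sample's index once it has had a match or has taken part in at least $d/2$ comparisons. This information determines the kernel values. At most $4K/d$ samples are disclosed by the second rule.

Given the history and all other indices, the index of an undisclosed sample is uniform on more than $d/2$ values. A comparison involving it therefore gives a match with probability at most $2/d$. Every hit pair contains a disclosed sample, so the expected number of hit pairs is at most

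$$\frac{4\,\mathbb EK}{d}+\frac{2\,\mathbb EK}{d}\le\frac d2.$$

**An unexamined pair causes error.** Fix all randomness except $b_j$. If pair $j$ is not hit for one value of $b_j$, the run is identical for the other value, and so is $S_j$.

Let $N$ be the support size when $b_j=0$. The two targets for $S_j$ in (18) differ by

$$\frac4{N+2}-\frac2{N+1}\ge\frac1{3N}\ge\frac1{6d}.$$

Averaged over $b_j$, the corresponding squared error is at least $1/(144d^2)$. Summing over the pairs that are not hit gives

$$\mathbb E\|\hat f-f^*\|^2\ge\frac14\cdot\frac d2\cdot\frac1{144d^2}\ge\frac{10^{-4}}{\sqrt{MT}}.$$

Some fixed choice of the bits attains at least this average. ∎
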